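\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\newcommand{\E}{\mathsf E}
\renewcommand{\P}{\mathsf P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\toP}{\stackrel{\mathsf P}{\to}}

\title{On a short proof of the Law of Large Numbers
for non-identically distributed weakly dependent summands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Akhmiarova and Veretennikov established three weak Laws of Large Numbers.
Two concern Ces\`aro uniformly integrable summands whose conditional means,
given the whole past or given only the preceding sum, are small on average.
The third concerns summands which may have no expectations, under a tail
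condition of Kolmogorov's type and an assumption on truncated conditional
means. All three are derived here from one inequality, which is proved by
conditioning the sign of the sum backwards in time and summing by parts.
The $\sigma$-algebras need not be nested, so this one argument replaces both
methods used before: orthogonality of truncated martingale differences, and
expansion of smooth test functions.

\medskip
\noindent
Keywords: law of large numbers; weak dependence; Ces\`aro uniform
integrability; infinite expectations; duality.
\end{abstract}

\section{Introduction}

Consider real random variables $\xi_1,\xi_2,\ldots$ on $(\Omega,\F,\P)$.
Write $S_k=\xi_1+\ldots+\xi_k$ and $\F_k=\sigma(\xi_1,\ldots,\xi_k)$, with
$S_0=0$ and $\F_0$ trivial. We are concerned with the weak Law of Large
Numbers (LLN) in the form $S_n/n\toP0$. Its history from Bernoulli onwards is
told in \cite{Seneta}.

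Akhmiarova and Veretennikov \cite{AV} obtained three versions of this law for
dependent summands with different distributions. Their first proof goes
through an almost surely convergent random series, Kronecker's lemma and
Vitali's theorem. The second uses weak convergence, smooth test functions and
moduli of continuity. The third rests on a variance computation. The purpose
of this note is to prove all three results, in full, by one short argument.

Let us recall the simplest earlier arguments that we know. When one
conditions on $\F_{k-1}$, as in the first and third theorems, it suffices to
truncate the summands, centre the pieces, and use the orthogonality of
martingale differences; see \cite[Ch.~2]{HH}, \cite{Andrews}, \cite{Gut}.
For the first theorem this is already shorter than the proof in \cite{AV}.
In the second theorem one conditions on $S_{k-1}$ alone, and this argument
breaks down, because a sum of truncated summands is in general not a function
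of $S_{k-1}$. The known remedy is a different method, in which the increments
of $f(S_k)$ are estimated for a smooth function $f$; see \cite{AV} and, for
the case $\E(\xi_k|S_{k-1})=0$, \cite{Pinelis}.

Here we work with the \emph{sign} of the sum instead. Condition it backwards,
one step at a time, and let $\Delta_k$ be the successive changes. They satisfy
$|\Delta_k|\le2$ and $\sum_k\E\Delta_k^2\le1$, whether or not the
$\sigma$-algebras are nested. For integrable summands, conditioning on the
whole past gives the exact formula
\[
\E\Big|\sum_{k=1}^n\big(\xi_k-\E(\xi_k|\F_{k-1})\big)\Big|
=\sum_{k=1}^n\E\,\Delta_k\xi_k .
\]
The centring has disappeared from the right-hand side, and the first theorem
can be read off from it. Conditioning on $S_{k-1}$ only adds a term which is
bounded by the very quantity assumed small in the second theorem. For the
first or the third theorem taken alone, our proof is about as long as the
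truncation argument. The saving is that one proof of this length now gives all
three, and the method of smooth functions is not needed at all.

The ingredients are classical. Decomposing a random variable into increments
of its conditional expectations, and adding their variances, goes back to
Kolmogorov \cite{Kolm1929}. Testing one martingale against another is the
usual duality method \cite{Garsia}; for nested $\sigma$-algebras our argument
is the dual form of the truncation proof. Telescoping Pythagoras' identity
along non-nested projections is familiar from the theory of alternating
projections \cite{Halperin}. The idea of telescoping along the partial sums
with conditioning on $S_{k-1}$ is present in \cite{AV}, \cite{Pinelis}.
We have not seen these ingredients combined as in the Lemma below.

Section 2 contains the statements and Section 3 the proofs. Theorems 1--3 are
those of \cite{AV}, with the same numbers and with explicit bounds added.
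Their classical predecessors are recalled as propositions, none of which is
used in the proofs.

\section{Main results}

\begin{definition}[Chandra \cite{Chandra}]
The sequence $(\xi_n)$ is Ces\`aro uniformly integrable (Ces\`aro U.I.) if
\[
\delta(M):=\sup_n\frac1n\sum_{k=1}^n\E|\xi_k|1(|\xi_k|>M)\to0,
\quad M\to\infty.
\]
\end{definition}

Such summands are integrable. In \cite{AV} the first two theorems also assume
$\E\xi_k=0$; this will not be needed.

\subsection{Theorem 1}

For integrable summands put $a_n:=\sum_{k=1}^n\E(\xi_k|\F_{k-1})$.

\begin{proposition}[Chow \cite{Chow}]
If $(\xi_n)$ is uniformly integrable, then $\E|S_n-a_n|/n\to0$.
\end{proposition}

The first theorem requires uniform integrability only on average; see also
\cite{Gut}, where arrays are treated.

\begin{theorem}\label{t1}
Let $(\xi_n)$ be Ces\`aro U.I.

1. For all $n\ge1$ and $M>0$,
\begin{equation}\label{b1}
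\frac1n\E|S_n-a_n|\le\frac M{\sqrt n}+2\delta(M),
\end{equation}
and the left-hand side tends to zero as $n\to\infty$.

2. If, in addition, $a_n/n\toP0$, then $S_n/n\toP0$.
\end{theorem}

\subsection{Theorem 2}

Conditioning on the preceding sum alone appears in the following classical
inequality.

\begin{proposition}[von Bahr and Esseen \cite{vBE}]
Let $1\le p\le2$. If $\E|\xi_k|^p<\infty$ and $\E(\xi_k|S_{k-1})=0$ for
$k\le n$, then $\E|S_n|^p\le2\sum_{k=1}^n\E|\xi_k|^p$.
\end{proposition}

In the second theorem these conditional means are only small on average, and
no moment beyond the first is required.

\begin{theorem}\label{t2}
Let $(\xi_n)$ be Ces\`aro U.I., and put
$r_n:=n^{-1}\sum_{k=1}^n\E|\E(\xi_k|S_{k-1})|$. For all $n\ge1$ and $M>0$,
\begin{equation}\label{b2}
\frac1n\E|S_n|\le\frac M{\sqrt n}+2\delta(M)+r_n.
\end{equation}
If $r_n\to0$, then $S_n/n\to0$ in $L_1$, and hence in probability.
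\end{theorem}

\subsection{Theorem 3}

Now the summands may have no expectations. The model result is the following.

\begin{proposition}[Kolmogorov {\cite[Ch.~VI, \S4]{Kolm}}]
If the $\xi_k$ are independent and identically distributed, and
$n\P(|\xi_1|>n)\to0$, then $S_n/n-\E\xi_11(|\xi_1|\le n)\toP0$.
\end{proposition}

Let $F_{\xi_k}$ be the distribution function of $\xi_k$, and let
$\gamma_k(x):=1-F_{\xi_k}(x)+F_{\xi_k}(-x)$. This equals $\P(|\xi_k|>x)$ for
all but countably many $x>0$. Put
\[
\psi_n(y):=\sum_{k=1}^ny\gamma_k(ny),\qquad
q_n:=2\int_0^1\psi_n(y)\,dy,\qquad
\tilde a_n:=\sum_{k=1}^n\E\big(\xi_k1(|\xi_k|\le n)\,\big|\,\F_{k-1}\big).
\]

\begin{theorem}\label{t3}
1. For any sequence $(\xi_n)$, all $n\ge1$ and $\varepsilon>0$,
\begin{equation}\label{b3}
\P(|S_n-\tilde a_n|>\varepsilon n)\le q_n+\frac{\sqrt{q_n}}{\varepsilon}.
\end{equation}

2. Suppose that the functions $\psi_n$ are uniformly integrable on $[0,1]$,
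that $\psi_n(y)\to0$ for every $y\in[0,1]$, and that $\tilde a_n/n\toP0$.
Then $S_n/n\toP0$.
\end{theorem}

\section{Proofs}

\subsection{The basic inequality}

\begin{lemma}
Let $X_k,b_k$, $1\le k\le n$, be integrable random variables, and let
$T_k:=\sum_{j=1}^k(X_j-b_j)$, $T_0=0$. Let $\G_0,\ldots,\G_{n-1}\subset\F$ be
$\sigma$-algebras, not necessarily nested, such that $T_{k-1}$ and $b_k$ are
$\G_{k-1}$-measurable for each $k$. Then for every $M>0$,
\begin{equation}\label{main}
\begin{split}
\E|T_n|\le{}&\Big(\sum_{k=1}^n\E X_k^21(|X_k|\le M)\Big)^{1/2}
+2\sum_{k=1}^n\E|X_k|1(|X_k|>M)\\
&+\sum_{k=1}^n\E\big|\E(X_k|\G_{k-1})-b_k\big|.
\end{split}
\end{equation}
\end{lemma}

\noindent
{\em Proof.} {\bf 1.} Going backwards from $k=n$ to $k=1$, define
\[
Y_n:=\operatorname{sign}T_n,\qquad Y_{k-1}:=\E(Y_k|\G_{k-1}),\qquad
\Delta_k:=Y_k-Y_{k-1}.
\]
Then $|Y_k|\le1$, $|\Delta_k|\le2$, and $\E\Delta_kZ=0$ for every integrable
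$\G_{k-1}$-measurable $Z$. The choice $Z=Y_{k-1}$ gives
$\E\Delta_k^2=\E Y_k^2-\E Y_{k-1}^2$, so that
\begin{equation}\label{pyth}
\sum_{k=1}^n\E\Delta_k^2\le1.
\end{equation}
The choice $Z=T_{k-1}-b_k=T_k-X_k$ gives $\E\Delta_kT_k=\E\Delta_kX_k$.

\medskip
\noindent
{\bf 2.} Sum the identities
$Y_kT_k-Y_{k-1}T_{k-1}=\Delta_kT_k+Y_{k-1}(X_k-b_k)$ over $k$ and take
expectations. Since $Y_nT_n=|T_n|$ and $Y_{k-1}$ is $\G_{k-1}$-measurable,
\[
\E|T_n|=\sum_{k=1}^n\E\,\Delta_kX_k
+\sum_{k=1}^n\E\,Y_{k-1}\big(\E(X_k|\G_{k-1})-b_k\big).
\]
In the first sum, use the Cauchy--Schwarz inequality and (\ref{pyth}) where
$|X_k|\le M$, and the bound $|\Delta_k|\le2$ where $|X_k|>M$. In the second,
use $|Y_{k-1}|\le1$. This gives the three terms of (\ref{main}).
\hfill QED

\subsection{Proof of Theorem \ref{t1}}

In the Lemma take $X_k=\xi_k$, $\G_k=\F_k$ and $b_k=\E(\xi_k|\F_{k-1})$, so
that $T_n=S_n-a_n$. The first term of (\ref{main}) is at most $M\sqrt n$, the
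second is at most $2n\delta(M)$, and the third is zero. This is (\ref{b1}).
Its right-hand side tends to zero if $M=n^{1/4}$. Hence $(S_n-a_n)/n\to0$ in
$L_1$ and in probability, which also gives the second claim. \hfill QED

\subsection{Proof of Theorem \ref{t2}}

Take $X_k=\xi_k$, $\G_k=\sigma(S_k)$ and $b_k=0$, so that $T_k=S_k$. The first
two terms of (\ref{main}) are bounded as before, and the third equals $nr_n$.
This is (\ref{b2}), and it remains to put $M=n^{1/4}$. \hfill QED

\subsection{Proof of Theorem \ref{t3}}

{\bf 1.} Since $\min(x^2/n^2,1)=\int_0^12y\,1(|x|>ny)\,dy$, Fubini's theorem
yields
\[
q_n=\sum_{k=1}^n\E\min(\xi_k^2/n^2,1)
=\frac1{n^2}\sum_{k=1}^n\E\xi_k^21(|\xi_k|\le n)+\sum_{k=1}^n\P(|\xi_k|>n).
\]
Take $X_k=\xi_k1(|\xi_k|\le n)$, $\G_k=\F_k$, $b_k=\E(X_k|\F_{k-1})$ and
$M=n$. Only the first term of (\ref{main}) remains, so
$\E|T_n|\le n\sqrt{q_n}$. Also $T_n=S_n-\tilde a_n$ outside the event
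$\bigcup_{k\le n}\{|\xi_k|>n\}$, whose probability is at most $q_n$.
Markov's inequality now gives (\ref{b3}).

\medskip
\noindent
{\bf 2.} A uniformly integrable sequence on $[0,1]$ which tends to zero
pointwise tends to zero in $L_1$ (Vitali's theorem). Thus $q_n\to0$, and
$(S_n-\tilde a_n)/n\toP0$ by (\ref{b3}). Together with $\tilde a_n/n\toP0$,
this gives $S_n/n\toP0$. \hfill QED

\begin{thebibliography}{99}

\bibitem{AV} A.T. Akhmiarova, A.Yu. Veretennikov, On the law of large numbers
for nonidentically distributed weakly dependent summands, Teor. Veroyatnost. i
Primenen., 2025, 70(2), 211--227 (in Russian). Statements and proofs are
cited from arXiv:2405.17850.

\bibitem{Andrews} D.W.K. Andrews, Laws of large numbers for dependent
non-identically distributed random variables, Econometric Theory, 1988, 4,
458--467.

\bibitem{vBE} B. von Bahr, C.-G. Esseen, Inequalities for the $r$th absolute
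moment of a sum of random variables, $1\le r\le2$, Ann. Math. Statist., 1965,
36, 299--303.

\bibitem{Chandra} T.K. Chandra, Uniform integrability in the Ces\`aro sense
and the weak law of large numbers, Sankhy\=a Ser. A, 1989, 51(3), 309--317.

\bibitem{Chow} Y.S. Chow, On the $L_p$-convergence for $n^{-1/p}S_n$,
$0<p<2$, Ann. Math. Statist., 1971, 42(1), 393--394.

\bibitem{Garsia} A.M. Garsia, Martingale Inequalities: Seminar Notes on Recent
Progress, Benjamin, Reading, Mass., 1973.

\bibitem{Gut} A. Gut, The weak law of large numbers for arrays, Statist.
Probab. Lett., 1992, 14(1), 49--52.

\bibitem{HH} P. Hall, C.C. Heyde, Martingale Limit Theory and Its Application,
Academic Press, New York, 1980.

\bibitem{Halperin} I. Halperin, The product of projection operators, Acta Sci.
Math. (Szeged), 1962, 23, 96--99.

\bibitem{Kolm1929} A.N. Kolmogorov, Sur la loi des grands nombres, Atti Accad.
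Naz. Lincei Rend., 1929, 9(6), 470--474.

\bibitem{Kolm} A.N. Kolmogorov, Foundations of the Theory of Probability, 2nd
Russian ed., Nauka, Moscow, 1974.

\bibitem{Pinelis} I. Pinelis, Best possible bounds of the von Bahr--Esseen
type, Ann. Funct. Anal., 2015, 6(4), 1--29; arXiv:1008.5350.

\bibitem{Seneta} E. Seneta, A tricentenary history of the Law of Large
Numbers, Bernoulli, 2013, 19(4), 1088--1121.

\end{thebibliography}

\end{document}
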